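\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\Let}{\kw{let}\ }
\newcommand{\mkref}{\kw{mkref}\ }
\newcommand{\newlft}{\kw{newlft}\ }
\newcommand{\lftend}{\kw{endlft}\ }
\newcommand{\alias}[1]{\kw{alias}(#1)}
\newcommand{\assume}[1]{\kw{assume}(#1)}
\newcommand{\Ifz}[3]{\kw{ifz}\ #1\ \kw{then}\ #2\ \kw{else}\ #3}
\newcommand{\fail}{\kw{fail}}
\newcommand{\fst}{\kw{fst}\,}
\newcommand{\snd}{\kw{snd}\,}
\newcommand{\tint}{\kw{int}}
\newcommand{\rf}[2]{\kw{ref}^{\,#1}_{\,#2}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\lft}{\mathrm{lft}}
\newcommand{\due}{\mathrm{due}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\now}{\mathsf{now}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Sync}{\mathsf{Sync}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\guess}{\_}
\newcommand{\Case}[1]{\par\smallskip\noindent\textbf{Case: #1.}\ }

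\begin{document}
\title{Borrowable Fractional Ownership: A Corrected Intraprocedural
Translation with a Short Soundness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Corrected Translation with a Short Soundness Proof}
\institute{}
\maketitle

\begin{abstract}
Borrowable fractional ownership types, due to Nakayama et al., direct a
translation that removes mutable references from a program. Their main theorem,
stated for programs without function calls, says that a program is safe whenever
its translation is. We show that this statement is false, because the
translation mishandles three kinds of ownership transfer. We change the code
generated for those transfers and nothing else, and we give a short proof that
the corrected translation is sound for every well-typed program without function
calls. The same proof establishes the original theorem for all typing
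derivations that avoid those transfers. The argument fixes a failing source run
and gives the matching target state by an explicit formula.
\keywords{Program verification \and Ownership types \and Prophecy variables}
\end{abstract}

\section{Introduction}\label{sec:intro}

Ownership types limit what aliases of a memory cell may do, and a verifier can
use these limits to reason without a heap. \textsc{ConSORT}~\cite{consort}
divides ownership into fractions, following Boyland~\cite{boyland}.
\textsc{RustHorn}~\cite{rusthorn} relies on ownership that is lent until the end
of a lifetime. It represents a borrowing reference by a pair, consisting of the
present content of the cell and a \emph{prophecy} of its final content. The
prophecy is guessed nondeterministically, and wrong guesses are discarded later.

Nakayama, Matsushita, Sakayori, Sato and Kobayashi~\cite{bfo} joined the two
disciplines in one type system and used it to translate imperative programs into
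reference-free ones. Their main result~\cite[Theorem~2]{bfo} concerns the
intraprocedural fragment, that is, programs without function calls. It asserts:
\begin{equation}\tag{$*$}\label{eq:claim}
\parbox{0.85\linewidth}{\emph{If a closed well-typed program $e$ is translated
to $t$, and $t$ cannot fail, then $e$ cannot fail.}}
\end{equation}
Their argument is a simulation that maintains chains of prophecies between
aliases, together with a family of target states realizing all possible guesses.
It rests on a separate type preservation theorem.

Our aim is a simpler proof. We cannot give one for \eqref{eq:claim} as it
stands, since \emph{it is false for the translation defined in}~\cite{bfo}.
Figure~\ref{fig:cex} shows why. There $x$ lends a cell to $y$, which lends it on
to $z$. Then $y$ passes to $w$ its right to get the cell back. The generated
code records no link between $y$ and $w$, so the later write through $w$ never
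reaches $x$. The source program reads $1$ and fails, while its translation reads
$0$ and is safe.

\begin{figure}[t]
\centering\small
$\begin{array}{l@{\qquad}l@{\qquad}l}
\text{program} & \text{changed types} & \text{target state}\\ \hline
\multicolumn{3}{l}{\newlft\alpha;\ \newlft\beta;\ \newlft\gamma;\
  \Let n=0;\ \Let m=1;}\\[2pt]
\Let x=\mkref n; & x:\rf{\alpha,1}{} & x=\tup{0,p}\\[2pt]
\Let y=x; & x:\rf{\alpha,0}{\beta,1},\ y:\rf{\beta,1}{}
  & x=\tup{q,p},\ y=\tup{0,q}\\[2pt]
\Let z=y; & y:\rf{\beta,0}{\gamma,1},\ z:\rf{\gamma,1}{}
  & y=\tup{k,q},\ z=\tup{0,k}\\[2pt]
\Let w=y; & y:\rf{\beta,0}{},\ w:\rf{\beta,0}{\gamma,1} & w=\tup{l,j}\\[2pt]
\lftend\gamma; & w:\rf{\beta,1}{} & \text{assume } 0=k\\[2pt]
w:=m; & & w=\tup{1,j}\\[2pt]
\lftend\beta; & x:\rf{\alpha,1}{} & \text{assume } k=q,\ 1=j\\[2pt]
\Let b=\star x; & b:\tint & b=q\\[2pt]
\lftend\alpha; & & \text{assume } q=p\\[2pt]
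\multicolumn{3}{l}{\Ifz{b}{b}{\fail}}
\end{array}$
\caption{A failing program whose original translation is safe. The type
$\rf{\alpha,r}{\beta,s}$ has lifetime $\alpha$, owns the fraction $r$, and has
lent $s$ until $\beta$ ends. The letters $p,q,k,l,j$ are guessed integers.}
\label{fig:cex}
\end{figure}

One observation yields both the repair and the proof. Each component of a
translated reference should hold the content of the cell at a \emph{date} that
can be read from its type: either now, or the end of a named lifetime. The
original code goes wrong when a transfer of ownership leaves a component with a
value of another date. Once that is corrected, a failing source run determines
all the guesses, and it remains to check one formula against each instruction.
Neither prophecy chains nor families of target states are needed. Taking guesses
from a known run is an established technique (see Section~\ref{sec:related}).
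What we add is the dating of both components by the type, including those of
references that own nothing.

All of our results are for the intraprocedural fragment:
\begin{enumerate}
\item A proof of \eqref{eq:claim} for a corrected translation, with the type
system unchanged (Theorem~\ref{thm:sound}). The bound on ownership that it needs
is proved directly from a conservation law (Theorem~\ref{thm:own}).
\item A proof of \eqref{eq:claim} for the original translation, provided that
every transfer meets three local conditions (Corollary~\ref{cor:orig}).
\item Counterexamples showing that none of these conditions can be omitted
(Proposition~\ref{prop:cex}).
\end{enumerate}
We take definitions from~\cite{bfo}, but use none of its lemmas or theorems.

Sections~\ref{sec:source} and~\ref{sec:types} recall the language and its types.
Section~\ref{sec:trans} presents the translation, its correction and the
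soundness theorem. Section~\ref{sec:related} compares earlier work, and
Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Source Language}\label{sec:source}

We recall the intraprocedural fragment of the language of~\cite{bfo}.

\subsection{Syntax}

Let $x,y$ range over variables, $\alpha,\beta,\gamma$ over lifetimes, and $o$
over arithmetic expressions. We write every form of sequencing with a semicolon.
\begin{align*}
c\ \text{(instructions)} ::={}& \Let x=o \mid \Let x=y \mid \Let x=\mkref y
   \mid \Let x=\star y\\
 \mid{}& x:=y \mid \alias{x=y} \mid \newlft\alpha \mid \lftend\alpha\\
e\ \text{(expressions)} ::={}& x \mid \fail \mid c;e \mid \Ifz{x}{e_1}{e_2}
\end{align*}
As in~\cite{bfo}, the names bound by $\kw{let}$ and $\kw{newlft}$ are pairwise
distinct.

\subsection{Operational Semantics}

A configuration $\tup{H,R,e}$ has a heap $H$, mapping addresses to values, and a
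register $R$, mapping variables to values. A value is an integer or an address.
The expression $c;e$ steps to $e$ with the following effect.
\begin{itemize}
\item $\Let x=o$, $\Let x=y$ and $\Let x=\star y$ bind $x$ to the value of $o$,
to $R(y)$ and to $H(R(y))$, respectively.
\item $\Let x=\mkref y$ binds $x$ to a fresh address and stores $R(y)$ there.
\item $x:=y$ stores $R(y)$ at the address $R(x)$.
\item $\alias{x=y}$ has no effect if $R(x)=R(y)$. Otherwise the run stops, and
this does not count as a failure.
\item $\newlft\alpha$ and $\lftend\alpha$ have no effect.
\end{itemize}
A conditional steps to $e_1$ if $R(x)=0$ and to $e_2$ otherwise. A program $e$
\emph{fails} if $\tup{\emptyset,\emptyset,e}$ reaches some $\tup{H,R,\fail}$.
The rules of~\cite{bfo} also rename each variable when it is bound. We can keep
the names, because no binder is executed twice.

\section{Type System}\label{sec:types}

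This section recalls the types of~\cite{bfo} and states the ownership bound.

\subsection{Syntax of Types}

A type is $\tint$ or a reference type $\tau=\rf{\alpha,r}{\beta,s}$ with
$r,s\ge0$ and $r+s\le1$. The latter has \emph{lifetime} $\lft(\tau)=\alpha$,
\emph{ownership} $\own(\tau)=r$, and a \emph{loan} of $s$ to $\beta$. If $s=0$,
then $\beta$ is immaterial and we write $\rf{\alpha,r}{}$. A type environment
$\Gamma$ assigns types to finitely many variables. A lifetime environment
$\mathcal L$ is a set of lifetimes with a strict partial order $\sqsubset$. All
judgments are required to be \emph{well formed}: if $\rf{\alpha,r}{\beta,s}$
occurs in $\Gamma$ and $s>0$, then $\beta\sqsubset\alpha$ in $\mathcal L$.

\subsection{Typing Rules}

A reference type can be split in two ways, with the summands in either order:
\begin{align}
\rf{\alpha,r_1+r_2}{\beta,s_1+s_2}
 &=\rf{\alpha,r_1}{\beta,s_1}+\rf{\alpha,r_2}{\beta,s_2},\tag{Share}\\
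\rf{\alpha,r+s}{}&=\rf{\alpha,r}{\beta,s}+\rf{\beta,s}{}.\tag{Borrow}
\end{align}
Ownership is additive in both. The environment $\Gamma{\uparrow}_\alpha$ is
obtained by deleting the references of lifetime $\alpha$ and replacing each
remaining type $\rf{\beta,r}{\alpha,s}$ by $\rf{\beta,r+s}{}$.

The judgment $\mathcal L\mid\Gamma\vdash c;e$ is derived from
$\mathcal L'\mid\Gamma'\vdash e$ according to Fig.~\ref{fig:typing}. A
conditional needs an integer guard, and both branches are typed in the
unchanged environments. The leaves are $\fail$ and the variables of $\Gamma$.
Judgments in~\cite{bfo} also carry a result type and final environments. These
only add constraints, so we omit them. Our counterexamples satisfy those
constraints too, with result type $\tint$ and empty final environments.

\begin{figure}[t]
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}l}
instruction & requirement & change of environments\\ \hline
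$\Let x=o$ & the variables of $o$ have type $\tint$ & add $x:\tint$\\
$\Let x=\mkref y$ & $y:\tint$ & add $x:\rf{\alpha,1}{}$\\
$\Let x=\star y$ & $y$ is a reference & add $x:\tint$\\
$x:=y$ & $\own(\Gamma(x))=1$, $y:\tint$ & none\\
$\Let x=y$ & $\Gamma(y)=\rho_x+\rho_y$ & set $x:\rho_x$, $y:\rho_y$\\
$\alias{x=y}$ & $\tau=\Gamma(x)+\Gamma(y)$, $\tau=\rho_x+\rho_y$
  & set $x:\rho_x$, $y:\rho_y$\\
$\newlft\alpha$ & $\alpha$ is minimal in $\mathcal L'$
  & add $\alpha$ to $\mathcal L$\\
$\lftend\alpha$ & $\alpha$ is minimal in $\mathcal L$
  & remove $\alpha$; $\Gamma'=\Gamma{\uparrow}_\alpha$
\end{tabular}
\caption{Typing of instructions. In the rule for $\kw{alias}$, the variables are
distinct and $\tau$ is some reference type. Copying an integer variable is
treated as a case of $\Let x=o$.}
\label{fig:typing}
\end{figure}

We call $\Let x=y$ (on references) and $\alias{x=y}$ \emph{transfers}. A
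variable $v\in\{x,y\}$ has type $\tau_v$ before the transfer and $\rho_v$ after
it. The variable $x$ of $\Let x=y$ is \emph{new}, and we put $\own(\tau_x)=0$
for it. Every other variable of a transfer is \emph{old}.

\subsection{Ownership Invariant}\label{sec:run}

Fix a derivation of $\emptyset\mid\emptyset\vdash e$ and a run
\[
\tup{\emptyset,\emptyset,e}=\tup{H_0,R_0,e_0}\to\cdots\to\tup{H_N,R_N,e_N}.
\]
Each step passes to an immediate subexpression. The run therefore follows a
branch of the derivation, which supplies judgments
$\mathcal L_i\mid\Gamma_i\vdash e_i$. We call this a \emph{typed run}. Along it,
heap cells and integer variables hold integers, and reference variables hold
allocated addresses, since every row of Fig.~\ref{fig:typing} preserves these
facts.

\begin{theorem}\label{thm:own}
In a typed run of a closed intraprocedural program, for every $i$ and every
address $a$, the ownerships of the references $x$ in $\Gamma_i$ with $R_i(x)=a$
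add up to $0$ or $1$.
\end{theorem}

This is the part of \cite[Theorem~1]{bfo} that soundness needs. The proof, in
Appendix~\ref{app:own}, counts a loan positively at the lender's lifetime and
negatively at the borrower's. The resulting total is conserved by transfers.

\section{Translation}\label{sec:trans}

We recall the target language and the original rules, correct the rules, and
then state the soundness theorem.

\subsection{Target Language}

Target terms have integers, pairs, $\kw{let}$, $\kw{ifz}$, $\fail$, a guess
written $\guess$, and $\assume{x=y}$. Nested expressions abbreviate sequences of
bindings of fresh temporaries. A configuration $\tup{\mathcal S,t}$ has a
\emph{set} $\mathcal S$ of registers. A binding updates each register,
overwriting any earlier value of the variable. A guess replaces each register by
one copy for every integer. An assumption keeps the registers that satisfy it. A
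conditional may enter any branch selected by at least one register, and keeps
the registers that select it. A term $t$ \emph{fails} if
$\tup{\{\emptyset\},t}$ reaches some $\tup{\mathcal S,\fail}$.

\subsection{Translation Rules}

The \emph{original translation} follows a typing derivation. It preserves
conditionals and $\fail$, and turns a variable leaf into code that contains no
$\fail$. Instructions are translated as follows.
\[
\begin{array}{l@{\quad\Rightarrow\quad}l}
\Let x=o & \Let x=o\\
\Let x=\mkref y & \Let x=\tup{y,\guess}\\
\Let x=\star y & \Let x=\fst y\ \text{ if }\own(\Gamma(y))>0,
  \text{ otherwise }\Let x=\guess\\
x:=y & \Let x=\tup{y,\snd x}\\
\Let x=y & \Let x=\tup{\guess,\guess};\ \Conv\\
\alias{x=y} & \Conv\\
\newlft\alpha & \text{no code}\\
\lftend\alpha & \assume{\fst z=\snd z}\ \text{ for each $z$ of lifetime }\alpha
\end{array}
\]
The code $\Conv$ is given by the table below with $(v,u)=(x,y)$, or with
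$(v,u)=(y,x)$ if no row applies to $(x,y)$.
\[
\begin{array}{l@{\ \ }l@{\quad}l}
\text{(i)} & \own(\tau_v)=\own(\rho_v)=0 & \text{no code}\\
\text{(ii)} & \own(\tau_u),\own(\rho_u),\own(\rho_v)>0
  & \Let v=\tup{\fst u,\snd v}\\
\text{(iii)} & \own(\tau_v)>0=\own(\rho_v)
  & \Let u=\tup{\fst v,\snd u};\\
 & & \Let v=\tup{\snd u,\snd v}
\end{array}
\]

\begin{remark}
We read the evident slips in~\cite{bfo} as they are intended. Arithmetic is
evaluated separately in each register, an integer is copied as an integer, and
misprinted variable names and subscripts are restored. Translation rules inherit
the side conditions of the typing rules. Our counterexamples exploit none of
these slips.
\end{remark}

\subsection{Corrected Rules}

A \emph{date} is a lifetime or the symbol $\now$. For a reference of type
$\tau=\rf{\alpha,r}{\beta,s}$, we give the second component the date
$\lft(\tau)$ and the first component the date
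\[
\due(\tau)=\begin{cases}
\now & \text{if } r>0,\\
\beta & \text{if } r=0<s,\\
\alpha & \text{if } r=s=0.
\end{cases}
\]
Thus an owner sees the cell now, and a reference with only a loan sees it when
the loan returns. A reference with neither is only waiting for the assumption at
the end of its lifetime.

\begin{definition}
A transfer is \emph{regular} if each of its old variables $v$ satisfies the
following conditions, where $u$ is the other variable of the transfer.
\begin{description}
\item[(R1)] $\lft(\rho_v)=\lft(\tau_v)$.
\item[(R2)] If $\own(\tau_v)>0=\own(\rho_v)$, then $\due(\rho_v)=\lft(\rho_u)$.
\item[(R3)] If $\own(\tau_v)=0=\own(\rho_v)$, then $\due(\rho_v)=\due(\tau_v)$.
\end{description}
\end{definition}

In a derivation with a single lifetime, as in \textsc{ConSORT}, all transfers
are regular. So is every $\Let x=y$ in which $y$ starts without a loan and keeps
its lifetime, which covers ordinary moves, borrows and reborrows. The type
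system, however, enforces none of the three conditions.

\begin{proposition}\label{prop:cex}
Statement \eqref{eq:claim} is false for the original translation. For each of
{\upshape(R1)}, {\upshape(R2)} and {\upshape(R3)} there is a counterexample with
exactly one irregular transfer, which violates only that condition.
\end{proposition}

The three programs are checked in Appendix~\ref{app:cex}.

\begin{remark}
The argument of \cite[Appendix~C]{bfo} breaks in the subcase
$\own(\tau_x)=\own(\rho_x)=0$ of its simulation lemma, which is treated there as
trivial. Its invariant requires a prophecy chain from every reference that has a
loan and no ownership. After $\Let w=y$ in Fig.~\ref{fig:cex}, the first
component of $w$ is an unconstrained guess, so no such chain starts at $w$.
\end{remark}

The \emph{corrected translation} differs from the original one only at irregular
transfers. There it replaces the whole code of the transfer by
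\[
\Sync\ =\ \left\{\begin{array}{l}
\Let x'=\tup{\guess,\guess};\ \Let y'=\tup{\guess,\guess};\\
\assume{\kappa=\kappa'}\ \text{ for all components $\kappa,\kappa'$ of equal
date};\\
\Let x=x';\ \Let y=y'.
\end{array}\right.
\]
Here $x',y'$ are fresh. The components in question, at most eight, are those of
the old variables $v$, dated by $\tau_v$, and those of $x',y'$, dated by
$\rho_x,\rho_y$. Like $\Conv$, this code depends only on the types of the two
variables.

In Fig.~\ref{fig:cex}, for example, $\Sync$ turns $y=\tup{k,q}$ into
$y=\tup{q,q}$ and $w=\tup{k,q}$. The end of $\beta$ then forces $q=1$, and so
$b=1$, exactly as in the source.

\subsection{Soundness}

\begin{theorem}[Soundness of the corrected translation]\label{thm:sound}
Let $e$ be an intraprocedural program, and let $t$ be the corrected translation
of any derivation of $\emptyset\mid\emptyset\vdash e$. If $t$ does not fail,
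then $e$ does not fail.
\end{theorem}

Appendix~\ref{app:sound} contains the proof. Given a failing run of $e$, we fill
each component with the content of its cell at its date. Every generated copy
and every generated assumption then relates equal numbers, so one target
register follows the run to $\fail$.

The two translations coincide on derivations without irregular transfers, which
gives the following.

\begin{corollary}\label{cor:orig}
Statement \eqref{eq:claim} holds for the original translation of every
intraprocedural derivation whose transfers are all regular.
\end{corollary}

\section{Related Work}\label{sec:related}

The closest work is that of Nakayama et al.~\cite{bfo}. The languages, the type
system and all translation rules except $\Sync$ are theirs. So is the principle
that a reference with positive ownership knows the current content of its cell.
For a reference without ownership, their invariant refers to the prophecy of
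another variable, which leads to chains. Ours refers to the source heap
directly. We know of no earlier correction or alternative proof of their
theorem.

The pair representation comes from \textsc{RustHorn}~\cite{rusthorn}, whose
correctness proof passes through an intermediate semantics with symbolic
prophecies. Its type system marks a lender as frozen until a lifetime ends,
which corresponds to the middle case of $\due$.
\textsc{RustHornBelt}~\cite{rusthornbelt} justifies the representation in
separation logic and covers libraries with unsafe code. Both treat richer
languages than ours, but neither has the alias-directed exchange of fractions
and loans studied here.

Choosing prophecies with knowledge of the execution goes back to Abadi and
Lamport~\cite{al}, and it underlies the soundness of the prophecy variables of
Jung et al.~\cite{future}. Denis~\cite{denis} used look-ahead of this kind to
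prove a translation of Rust-like mutable borrows correct. Our heaps $H_i^\alpha$
in Appendix~\ref{app:sound} are an instance of the same idea.

\section{Conclusion and Future Work}\label{sec:concl}

The translation of~\cite{bfo} is unsound as published. After a change confined
to irregular transfers, it is sound on the whole fragment for which the original
theorem was stated. The proof consists of a conservation law for ownership and
an explicit formula for the target state.

We make no claim about function calls, which also lie outside the original
theorem. Nor do we claim completeness: $\Sync$ loses information when a new
component has a date that no old component has. Extending the proof to calls and
reducing this loss are natural next steps.

\appendix

\section{Proof of the Ownership Invariant (Theorem~\ref{thm:own})}
\label{app:own}

Assign to each reference type a formal linear combination of lifetimes,
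\[
\bal\bigl(\rf{\alpha,r}{\beta,s}\bigr)=(r+s)\,\alpha-s\,\beta .
\]
Its coefficients add up to the ownership $r$. Let $B_i(a)$ be the sum of
$\bal(\Gamma_i(x))$ over the references $x$ with $R_i(x)=a$. It suffices to show
that $B_i(a)$ is always $0$ or a single lifetime with coefficient $1$. Initially
it is $0$, and only three kinds of step affect the references.

An allocation changes $B_i(a)$ only at the fresh address, from $0$ to some
$\alpha$. A transfer changes nothing, because its two variables have the same
address and $\bal$ is additive in both (Share) and (Borrow).

Finally, $\lftend\alpha$ erases the $\alpha$-term of every summand. A reference
of lifetime $\alpha$ has no loan, by well-formedness and the minimality of
$\alpha$, so it contributes $r\alpha$ and is deleted. A reference lending to
$\alpha$ goes from $(r+s)\beta-s\alpha$ to $(r+s)\beta$. The others have no
$\alpha$-term and are unchanged. Hence a total equal to $\alpha$ becomes $0$,
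and the other totals stay as they are. \qed

\section{Proof of Soundness (Theorem~\ref{thm:sound})}\label{app:sound}

Suppose that $e$ fails. Take a typed run with $e_N=\fail$, as in
Section~\ref{sec:run}, and let $t_i$ be the translation of the subderivation for
$e_i$. A lifetime enters $\mathcal L_i$ only at its unique binder, so it is
ended at most once. Define the heap at each date by
\[
H_i^{\now}=H_i,\qquad
H_i^{\alpha}=\begin{cases}
H_j&\text{if $e_j$ begins with }\lftend\alpha,\\
H_N&\text{if there is no such }j,
\end{cases}
\]
reading unallocated cells as $0$. Note that $H_i^\alpha$ does not depend on $i$.
Define a target register $S_i$ on the variables of $\Gamma_i$ by
\[
S_i(x)=\begin{cases}
R_i(x)&\text{if }\Gamma_i(x)=\tint,\\[2pt]
\bigl\langle H_i^{\due(\tau)}(a),\,H_i^{\lft(\tau)}(a)\bigr\rangle
 &\text{if }\Gamma_i(x)=\tau\ne\tint\text{ and }R_i(x)=a.
\end{cases}
\]

\begin{lemma}[Simulation]\label{lem:sim}
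Let $i<N$. If a member of $\mathcal S$ extends $S_i$, then
$\tup{\mathcal S,t_i}$ reaches some $\tup{\mathcal S',t_{i+1}}$ in which a
member of $\mathcal S'$ extends $S_{i+1}$.
\end{lemma}

\begin{proof}
We follow the given member through the generated code, choose its guesses, and
check that it passes every assumption. By the formula, a variable whose type is
unchanged has the same value in $S_i$ and $S_{i+1}$, unless it has positive
ownership and the step writes to its cell. We consider the remaining variables
according to the first construct of $e_i$.

\Case{arithmetic, $\kw{ifz}$, $\kw{newlft}$}
The registers $S_i$ and $R_i$ agree on integer variables, so they compute the
same value or select the same branch. For $\kw{newlft}$ there is no code, and
$S_{i+1}=S_i$.

\Case{$\Let x=\mkref y$}
No earlier variable points to the fresh address $a$. Guess $H_{i+1}^\alpha(a)$,
where $\alpha$ is the lifetime of $x$. The first component is
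$R_i(y)=H_{i+1}(a)$.

\Case{$\Let x=\star y$}
If $y$ has positive ownership, then $\fst y$ has date $\now$ and equals
$H_i(R_i(y))$. Otherwise guess this number.

\Case{$x:=y$}
Let $a=R_i(x)$. The code sets $\fst x$ to $R_i(y)=H_{i+1}(a)$ and keeps
$\snd x$, as required. Since $x$ has ownership $1$, Theorem~\ref{thm:own} shows
that no other reference to $a$ has positive ownership.

\Case{$\lftend\alpha$}
Here $H_i^\alpha=H_i^{\now}=H_{i+1}^{\now}$. A reference of lifetime $\alpha$
has no loan, because $\alpha$ is minimal. Its components therefore have dates in
$\{\now,\alpha\}$, so they are equal and its assumption holds. For a surviving
reference, the only possible change of date is from $\alpha$ to $\now$, which
does not change the value.

\Case{a transfer}
The heap is unchanged, and both variables point to the same address $a$
afterwards. Put $h(d)=H_i^d(a)=H_{i+1}^d(a)$. Every old component of date $d$
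holds $h(d)$, and we must leave $\tup{h(\due(\rho_v)),h(\lft(\rho_v))}$ in each
$v\in\{x,y\}$.

For $\Sync$, guess exactly these two pairs. Each assumption then reads
$h(d)=h(d)$.

For a regular transfer, guess the required pair for the new variable, if there
is one. By (R1), both second components are now correct, and $\Conv$ does not
alter them. For the first components, consider the row of $\Conv$ that applies.
\begin{itemize}
\item[(i)] Neither ownership changes. An old variable keeps its first date:
that date is $\now$ if its ownership is positive, and (R3) applies otherwise. A
new variable is correct by our guess.
\item[(ii)] Both variables need $h(\now)$. The variable $u$ holds it already,
and $v$ copies it.
\item[(iii)] Ownership is additive, so $\own(\rho_u)>0$. Thus $u$ needs
$h(\now)$, which it receives from $v$. Then $v$ receives
$\snd u=h(\lft(\rho_u))$, which is $h(\due(\rho_v))$ by (R2). \qed
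\end{itemize}
\end{proof}

Since $S_0=\emptyset$, $t_0=t$ and $t_N=\fail$, applying Lemma~\ref{lem:sim} $N$
times from $\tup{\{\emptyset\},t}$ shows that $t$ fails. This proves
Theorem~\ref{thm:sound}. \qed

\section{Counterexamples (Proposition~\ref{prop:cex})}\label{app:cex}

Throughout, the lifetimes are ordered by $\gamma\sqsubset\beta\sqsubset\alpha$,
and we use the original translation.

\paragraph{Condition (R3).}
Take Fig.~\ref{fig:cex}. Its first two transfers use (Borrow), are regular, and
are translated by row~(iii). The third uses (Share) in the form
$\rf{\beta,0}{\gamma,1}=\rf{\beta,0}{\gamma,1}+\rf{\beta,0}{}$ and is translated
by row~(i). It changes the first date of $y$ from $\gamma$ to $\beta$, and
violates only (R3). The source reads $b=1$ and fails. Every target register that
reaches the conditional has $b=q=k=0$, so the branch containing $\fail$ cannot
be entered.

\paragraph{Condition (R1).}
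Delete $\Let z=y$ from Fig.~\ref{fig:cex}, and type $\Let w=y$ by (Borrow) with
$w:\rf{\beta,0}{\gamma,1}$ and $y:\rf{\gamma,1}{}$. This violates only (R1).
Row~(i) applies, so $y$ remains $\tup{0,q}$, and $\lftend\gamma$ assumes $0=q$.
Again $b=0$ in the target, while the source reads $b=1$ and fails.

\paragraph{Condition (R2).}
Take the following program.
\[\small
\begin{array}{l@{\qquad}l@{\qquad}l}
\multicolumn{3}{l}{\newlft\beta;\ \newlft\gamma;\ \Let n=0;\ \Let m=1;}\\[2pt]
\Let y=\mkref n; & y:\rf{\beta,1}{} & y=\tup{0,q}\\[2pt]
\Let z=y; & y:\rf{\beta,0.5}{\gamma,0.5},\ z:\rf{\gamma,0.5}{}
  & z=\tup{0,k}\\[2pt]
\Let w=y; & y:\rf{\beta,0}{\gamma,0.5},\ w:\rf{\beta,0.5}{}
  & y=\tup{j,q},\ w=\tup{0,j}\\[2pt]
\lftend\gamma; & y:\rf{\beta,0.5}{} & \text{assume }0=k\\[2pt]
\Let b=\star y; & b:\tint & b=j\\[2pt]
\alias{y=w}; & y:\rf{\beta,0}{},\ w:\rf{\beta,1}{}
  & y=\tup{j,q},\ w=\tup{j,j}\\[2pt]
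w:=m; & & w=\tup{1,j}\\[2pt]
\lftend\beta; & & \text{assume }j=q,\ 1=j\\[2pt]
\multicolumn{3}{l}{\Ifz{b}{\fail}{b}}
\end{array}
\]
Its transfers use (Borrow), (Share) and (Share), and are translated by rows
(ii), (iii) and (iii). Only $\Let w=y$ is irregular. It violates only (R2),
since $\due(\rho_y)=\gamma$ and $\lft(\rho_w)=\beta$. The source reads $b=0$ and
fails. Every target register that reaches the conditional has $b=j=1$, so the
target does not fail. \qed

\end{document}
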